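\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}
\newtheorem{prob}{Problem}
\newtheorem{claim}{Claim}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\title[Random Access for DNA Storage with a Fixed Read Budget]{Random Access for DNA Storage with a Fixed Read Budget:\\ Asymptotically Optimal Linear Codes for\\ Success Probability at Most $3/7$}
\author{Claude}
\date{Autonomous unpublished manuscript}

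\begin{document}

\begin{abstract}
In the random access problem for DNA storage, $k$ information strands are encoded by a generator matrix, and encoded strands are read uniformly at random. We ask how many reads are needed so that each information strand, taken individually, is recoverable with probability at least $p$. Uncoded storage needs about $\lambda k$ reads, where $\lambda=-\ln(1-p)$. For $p\le 1/2$, symmetric ensembles with a fixed, bounded degree distribution do no better.

We solve this problem asymptotically for every $p\le 3/7$. Over every finite field, the optimum among all generator matrices of all lengths is $\bigl(\frac{\lambda}{\lambda+1-p}+o(1)\bigr)k$. For $p=1/2$, that is, for the median recovery time, we place the optimum between $0.572k$ and $0.581k$ for large $k$, compared with $0.693k$ without coding. The construction turns redundant reads into equations for additional information strands. The lower bound rests on an isoperimetric inequality for nested decreasing families and assumes nothing about the matrix. Finally, for $p\le3/7$ we show that array codes, with strands of unchanged length, asymptotically beat all codes that treat a strand as a single field element.
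\end{abstract}

\maketitle

\section{Introduction}

A DNA storage system keeps its data in an unordered pool of short strands, and a sequencer returns random samples from this pool. The number of reads largely determines the cost and the latency of retrieval. Bar-Lev, Sabary, Gabrys, and Yaakobi~\cite{cover} asked how far coding can reduce this number when only one of the $k$ information strands is wanted. Without coding, $k$ reads are needed on average. They showed that some codes need fewer, and that $(k+1)/2$ is a lower bound for the worst strand.

This paper starts from the work of Gruica, Bar-Lev, Ravagnani, and Yaakobi~\cite{source}. They proved that the expected recovery times of the encoded strands always average to $k$. As a result, systematic encoders of sufficiently balanced codes gain nothing, and the authors obtained better matrices by disturbing the balance between the \emph{columns}. They asked what the best matrices are and how to close the gap to the lower bounds.

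Subsequent work has mostly concerned the expectation. The case $k=2$ was solved in~\cite{first}, and further constructions and bounds appear in~\cite{geometry,first,wang}. The best constructions for large $k$ treat all information strands alike. Hofmeister, Bitar, and Yaakobi~\cite{fountain} identified binary fully symmetric matrices with LT codes and reached about $0.7869k$. Bar-Lev, Elishco, and Gabrys~\cite{pi4} proved the asymptotic lower bound $\pi k/4$ for symmetric ensembles of bounded column weight under optimal decoding.

We study the version of the problem in which the number of reads is chosen in advance, and every strand must be recoverable with probability at least $p$. Equivalently, we minimize the $p$-quantile of the recovery time instead of its mean. This version was considered in~\cite[Section III-C]{fountain} for binary fully symmetric matrices under peeling, where it reduces to the intermediate performance problem of Sanghavi~\cite{sanghavi}. In that class, uncoded storage is optimal for all $p\le1/2$.

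For arbitrary matrices the answer is different. We determine it asymptotically for all $p\le3/7$, and to within $1.6\%$ for $p=1/2$. The codes that attain it disturb the balance between the \emph{rows}: although all strands have the same requirement, a positive fraction of them are recovered with probability close to one. To our knowledge, no matching asymptotic bounds over all generator matrices have previously been given for single-strand requests, either for the mean or for a quantile. Our results do not improve the bounds on the mean.

Section~\ref{sec:def} defines the problem and states the main theorem. Section~\ref{sec:ineq} proves an inequality for decreasing families of sets, which Section~\ref{sec:lower} turns into a lower bound for every generator matrix. Section~\ref{sec:break} gives the matching construction and compares it with symmetric ensembles under optimal decoding. Section~\ref{sec:array} shows that array codes improve on this construction. Section~\ref{sec:conclusion} lists what remains open.

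\section{Problem Statement}\label{sec:def}

Throughout, $q$ is a prime power and $[n]=\{1,\dots,n\}$. The matrix $G\in\F_q^{k\times n}$ has rank $k$ and columns $g_1,\dots,g_n$, and need not be systematic. For $S\subseteq[n]$ we let $V(S)=\langle g_j:j\in S\rangle$, and we write $S+j$ for $S\cup\{j\}$.

We use the error-free model of~\cite{cover,source}. Columns of $G$ are drawn uniformly at random with replacement, and $\tau_i(G)$ is the number of draws until the standard basis vector $e_i$ lies in their span. At that point we say that the $i$-th strand is recovered.

\begin{prob}[\textbf{Random access with a fixed read budget}]\label{prob}
For $0<p<1$, let
\[
Q_p(G)=\min\{m:\Pr[\tau_i(G)\le m]\ge p\ \text{ for all } i\in[k]\}.
\]
Determine $Q_{p,q}(k)$, the minimum of $Q_p(G)$ over all $n$ and all rank-$k$ matrices $G\in\F_q^{k\times n}$.
\end{prob}

We write $\lambda=\lambda(p)=-\ln(1-p)$. The identity matrix has $Q_p(I_k)=(\lambda+o(1))k$. Since $m$ reads recover at most $m$ strands, every matrix has $Q_p(G)\ge pk$. The following informal example, which is made precise in Section~\ref{sec:break}, shows how to improve on the identity matrix.

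\begin{example}\label{ex}
Let $p=1/2$. Split the data into $B$ strands $x_1,\dots,x_B$ and a vector $y$ of $w$ further strands. For each $i\in[B]$ store
\[
x_i+\langle a_i,y\rangle\qquad\text{and}\qquad x_i+\langle b_i,y\rangle ,
\]
where $a_i,b_i\in\F_q^w$ are chosen at random. After $B\ln2$ reads, each encoded strand has been seen with probability about $1-2^{-1/2}$. Both members of a pair have therefore been seen for about $0.0858B$ indices, and each such pair gives an equation in $y$ alone. If $w$ is slightly smaller than this number, the equations determine $y$. Then $x_i$ is known as soon as one member of its pair has been seen, which has probability about $1/2$. The budget is about $0.639k$ instead of $0.693k$, and the rate is above $1/2$.
\end{example}

Define
\[
c(p)=\frac{\lambda}{\lambda+1-p},\qquad
\kappa(p)=\max_{0\le\theta\le1}\frac{(2+\theta+\theta^2)(1-p\theta)}{4}.
\]
Our main result is the following.

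\begin{theorem}\label{thm:main}
For every prime power $q$ and every $0<p\le3/7$,
\[
\lim_{k\to\infty}\frac{Q_{p,q}(k)}{k}=c(p).
\]
More generally, for every $0<p<1$,
\[
\frac{\lambda}{\lambda+\kappa(p)}\le\liminf_{k\to\infty}\frac{Q_{p,q}(k)}{k}\le\limsup_{k\to\infty}\frac{Q_{p,q}(k)}{k}\le c(p).
\]
\end{theorem}

The lower bound is uniform in $q$ and $n$. The upper bound is approached to any fixed accuracy by codes whose rate is bounded away from zero. Table~\ref{tab} gives some values.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
$p$ & $1/4$ & $1/3$ & $3/7$ & $1/2$\\
\midrule
Uncoded storage & 0.2877 & 0.4055 & 0.5596 & 0.6931\\
Upper bound of Theorem~\ref{thm:main} & 0.2772 & 0.3782 & 0.4948 & 0.5809\\
Lower bound of Theorem~\ref{thm:main} & 0.2772 & 0.3782 & 0.4948 & 0.5721\\
Counting bound $p$ & 0.2500 & 0.3333 & 0.4286 & 0.5000\\
\bottomrule
\end{tabular}
\medskip
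\caption{Asymptotic read budget divided by $k$, rounded to four decimals.}\label{tab}
\end{table}

Both bounds are proved through the same quantity.

\begin{definition}
A \textbf{Poisson sample} of mean $t>0$ is the set $S\subseteq[n]$ of indices seen in a $\mathrm{Poisson}(t)$ number of draws. It contains each index independently with probability $1-e^{-t/n}$. The \textbf{defect} of $G$ at $t$ is
\[
D(G,t)=\E[k-\dim V(S)].
\]
\end{definition}

Since $\E[\dim V(S)]\le t$, we always have
\begin{equation}\label{eq:count}
k\le t+D(G,t).
\end{equation}
Section~\ref{sec:break} shows that~\eqref{eq:count} can be made asymptotically tight while preserving the recovery probabilities. Problem~\ref{prob} thus comes down to finding how large $D(G,t)/t$ can be when every strand is recovered with probability at least $p$.

\section{An Inequality for Nested Decreasing Families}\label{sec:ineq}

A family of subsets of $[n]$ is \textbf{decreasing} if it is closed under taking subsets, and \textbf{increasing} if it is closed under taking supersets. We will use Harris' inequality~\cite{harris}: if a random set $S$ contains its possible elements independently and $\varphi,\psi$ are increasing functions, then $\E[\varphi(S)\psi(S)]\ge\E[\varphi(S)]\,\E[\psi(S)]$. The inequality is reversed if one function is increasing and the other is decreasing.

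\begin{notation}
For a decreasing family $\mA$ and $j\in[n]$, let $\partial_j\mA=\{S\in\mA:S+j\notin\mA\}$. Given a random set $S$, we write $\Pr[\mA]$ and $\one_{\mA}$ for the probability and the indicator of the event $S\in\mA$.
\end{notation}

\begin{lemma}\label{lem:iso}
Let $r>0$, and let $S\subseteq[n]$ contain each index independently with probability $1-e^{-r}$. Let $\mU\subseteq\mA$ be nonempty decreasing families. For $j\in[n]$, let $\mE_j$ be an increasing family containing $\partial_j\mA$, and put $\theta_j=\Pr[\mE_j]$. Then
\[
\Pr[\mU]\,\ln\frac1{\Pr[\mA]}\ \le\ r\sum_{j=1}^n\Pr[\partial_j\mU]\,\frac{2+\theta_j+\theta_j^2}{4}.
\]
\end{lemma}

For $\mU=\mA$ and all $\theta_j=1$, this is a classical inequality of reliability theory~\cite{bem}, a form of the edge-isoperimetric inequality. We need two refinements of it. The boundary is measured on the smaller family $\mU$, and the coefficient of an index drops from $1$ to $1/2$ as $\theta_j$ drops from $1$ to $0$. The first step of the proof adapts the martingale argument for logarithmic Sobolev inequalities on Poisson space~\cite{wu}. We then compare the sample with its time reversal, using the following elementary fact.

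\begin{claim}\label{claim}
For $0<\alpha\le1$ and $0\le a\le\alpha$, let $F(a,\alpha)=a-\frac{(1-\alpha)a^2}{2\alpha}$. If also $0<\beta\le1$ and $0\le b\le\beta$, then
\[
F(a,\alpha)+F(b,\beta)\le1+\tfrac12(\alpha b^2+\beta a^2).
\]
\end{claim}

\begin{proof}
The derivative of $F(a,\alpha)-\beta a^2/2$ with respect to $a$ is $1-\frac a\alpha(1-\alpha+\alpha\beta)$, which is nonnegative for $a\le\alpha$. The same holds with $(a,\alpha)$ and $(b,\beta)$ exchanged. It therefore suffices to take $a=\alpha$ and $b=\beta$. In that case the right side minus the left side equals $\frac12(1-\alpha)(1-\beta)(2+\alpha+\beta)\ge0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:iso}]
Give each index an independent Poisson process of rate $r$ on $[0,1]$. Let $X_s$ and $Y_s$ be the sets of indices with an arrival in $[0,s]$ and in $(s,1]$, respectively. These sets are independent, $Y_s$ has the law of $X_{1-s}$, and we may take $S=X_s\cup Y_s$.

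\smallskip
\emph{Step 1: an integral bound.} For a fixed set $X\subseteq[n]$, define
\[
A_s(X)=\Pr[X\cup Y_s\in\mA],\qquad U_s(X)=\Pr[X\cup Y_s\in\mU].
\]
These are positive exactly when $X\in\mA$ and $X\in\mU$, respectively. Every set function $\varphi$ satisfies
\begin{equation}\label{eq:gen}
\frac{d}{ds}\E[\varphi(X_s)]=r\sum_{j=1}^n\E[\varphi(X_s+j)-\varphi(X_s)].
\end{equation}
As $Y_s$ has the law of $X_{1-s}$, it follows that $\frac{d}{ds}A_s(X)=r\sum_j(A_s(X)-A_s(X+j))$, and likewise for $U_s$. For $X\in\mU$ put
\[
h_j=1-\frac{A_s(X+j)}{A_s(X)},\qquad \alpha_j=1-\frac{U_s(X+j)}{U_s(X)},\qquad a_j=\min\{h_j,\alpha_j\},
\]
and set all three to $0$ for $X\notin\mU$. Below they are evaluated at $X=X_s$. When $X_s\in\mU$, we have
\begin{equation}\label{eq:cond}
h_j=\Pr[S\in\partial_j\mA\mid X_s,\ S\in\mA],\qquad
\alpha_j=\Pr[S\in\partial_j\mU\mid X_s,\ S\in\mU].
\end{equation}

Let $\Psi(s)=\E[U_s(X_s)\ln A_s(X_s)]$, with the convention $0\ln0=0$. It is finite because $\mU\subseteq\mA$. We have $\Psi(0)=\Pr[\mU]\ln\Pr[\mA]$ and $\Psi(1)=0$. Abbreviate $U=U_s(X_s)$ and $U^j=U_s(X_s+j)$, and similarly for $A$. By~\eqref{eq:gen} and the product rule, with the first expectation restricted to $X_s\in\mU$,
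\begin{align*}
\Psi'(s)&=r\sum_j\E\bigl[(U-U^j)\ln A+Uh_j+U^j\ln A^j-U\ln A\bigr]\\
&=r\sum_j\E\bigl[U\cdot\bigl(h_j+(1-\alpha_j)\ln(1-h_j)\bigr)\bigr].
\end{align*}
The function $h\mapsto h+(1-\alpha)\ln(1-h)$ is decreasing for $h\ge\alpha$, so replacing $h_j$ by $a_j$ can only increase this expression. Moreover,
\[
a+(1-\alpha)\ln(1-a)\le\alpha a-\tfrac12(1-\alpha)a^2 .
\]
The right side equals $\alpha F(a,\alpha)$ if $\alpha>0$, and it is $0$ if $a=\alpha=0$. Since $U\alpha_j=\Pr[\partial_j\mU\mid X_s]$, integration gives
\begin{equation}\label{eq:int}
\Pr[\mU]\ln\frac1{\Pr[\mA]}\le r\sum_j\int_0^1I_j(s)\,ds,
\qquad\text{where } I_j(s)=\E\bigl[\one_{\partial_j\mU}\,F(a_j,\alpha_j)\bigr].
\end{equation}

\smallskip
\emph{Step 2: time reversal.} Fix $j$ and $0<s<1$. Write $X,Y,a,\alpha,\theta$ for $X_s,Y_s,a_j,\alpha_j,\theta_j$, and let $\Delta=\Pr[\partial_j\mU]$. Define $b,\beta$ in the same way as $a,\alpha$, but conditioning on $Y$ instead of $X$ in~\eqref{eq:cond}. The pair $(Y,X)$ has the law of $(X_{1-s},Y_{1-s})$, so $I_j(1-s)=\E[\one_{\partial_j\mU}F(b,\beta)]$. Both $\alpha$ and $\beta$ are positive on the event $S\in\partial_j\mU$. By Claim~\ref{claim} and the inclusion $\partial_j\mU\subseteq\mU$,
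\begin{equation}\label{eq:pair}
I_j(s)+I_j(1-s)\le\Delta+\tfrac12\E[\one_{\mU}\,\alpha b^2]+\tfrac12\E[\one_{\mU}\,\beta a^2].
\end{equation}

\smallskip
\emph{Step 3: decoupling.} Let $\tilde a=\Pr[\mE_j\mid X]$ and $\tilde b=\Pr[\mE_j\mid Y]$. These are increasing functions of $X$ and of $Y$, respectively. For fixed $Y$, Harris' inequality in $X$ gives
\[
\Pr[\partial_j\mA\mid Y]\le\Pr[\mA\cap\mE_j\mid Y]\le\Pr[\mA\mid Y]\,\tilde b ,
\]
and hence $b\le\tilde b$. For fixed $X$, the number $\alpha$ is constant, $\one_{\mU}$ is decreasing in $Y$, and $\tilde b^2$ is increasing in $Y$. Harris' inequality in $Y$ therefore gives
\[
\E[\one_{\mU}\,\alpha b^2]\le\E[\one_{\mU}\,\alpha\tilde b^2]\le\E[U_s(X)\,\alpha]\;\E[\tilde b^2]=\Delta\,\E[\tilde b^2].
\]
Symmetrically, $\E[\one_{\mU}\,\beta a^2]\le\Delta\,\E[\tilde a^2]$.

The variables $\tilde a-\theta$ and $\tilde b-\theta$ are the orthogonal projections of $\one_{\mE_j}-\theta$ onto the mean-zero functions of $X$ and of $Y$. These two spaces are orthogonal, because $X$ and $Y$ are independent. Thus $\operatorname{Var}\tilde a+\operatorname{Var}\tilde b\le\theta(1-\theta)$, that is,
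\[
\E[\tilde a^2]+\E[\tilde b^2]\le\theta+\theta^2 .
\]
Now~\eqref{eq:pair} yields $I_j(s)+I_j(1-s)\le\Delta(2+\theta+\theta^2)/2$. Hence $\int_0^1I_j(s)\,ds\le\Delta(2+\theta+\theta^2)/4$, and~\eqref{eq:int} completes the proof.
\end{proof}

\section{A Lower Bound for All Generator Matrices}\label{sec:lower}

One read can release many information strands at once, but it raises the rank by at most one. As in the proof of the averaging identity~\cite[Theorem 1]{source}, we therefore count rank increments. The smaller family $\mU$ in Lemma~\ref{lem:iso} is what allows this.

\begin{theorem}\label{thm:defect}
Let $G\in\F_q^{k\times n}$ have rank $k$, and let $0<p<1$. If a Poisson sample of mean $t$ recovers each strand with probability at least $p$, then
\[
D(G,t)\le\frac{\kappa(p)}{\lambda(p)}\,t .
\]
\end{theorem}

\begin{proof}
For $i\in[k]$ and $j\in[n]$, define
\begin{align*}
\mA_i&=\{S:e_i\notin V(S)\},\\
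\mU_i&=\{S:e_i\notin V(S)+\langle e_1,\dots,e_{i-1}\rangle\},\\
\mE_{ij}&=\{S:g_j\in V(S)+\langle e_i\rangle\}.
\end{align*}
The families $\mU_i\subseteq\mA_i$ are decreasing and contain the empty set, and $\mE_{ij}$ is increasing. If $e_i$ lies in $V(S+j)$ but not in $V(S)$, then $g_j\in V(S)+\langle e_i\rangle$ by the exchange property. Thus $\partial_j\mA_i\subseteq\mE_{ij}$.

Adding $e_1,\dots,e_k$ to $V(S)$ one at a time shows that $\sum_i\one_{\mU_i}=k-\dim V(S)$. Applying this to $S$ and to $S+j$, we obtain
\begin{equation}\label{eq:tele}
\sum_{i=1}^k\Pr[\mU_i]=D(G,t),\qquad \sum_{i=1}^k\Pr[\partial_j\mU_i]=\Pr[g_j\notin V(S)].
\end{equation}

Let $\theta_j=\max_i\Pr[\mE_{ij}]$. If $S\in\mE_{ij}$ and $e_i\in V(S)$, then $g_j\in V(S)$. Both conditions are increasing, so Harris' inequality gives
\begin{equation}\label{eq:col}
\Pr[g_j\notin V(S)]\le1-p\,\theta_j .
\end{equation}

By hypothesis, $\ln(1/\Pr[\mA_i])\ge\lambda$ for all $i$. Apply Lemma~\ref{lem:iso} with $r=t/n$ to each pair $\mU_i\subseteq\mA_i$, and sum over $i$. Using~\eqref{eq:tele} and~\eqref{eq:col}, we find
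\[
\lambda\,D(G,t)\le\frac tn\sum_{j=1}^n\frac{2+\theta_j+\theta_j^2}{4}\sum_{i=1}^k\Pr[\partial_j\mU_i]
\le\frac tn\sum_{j=1}^n\frac{(2+\theta_j+\theta_j^2)(1-p\theta_j)}{4}\le\kappa(p)\,t.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:kappa}
We have $\kappa(p)=1-p$ for $0<p\le3/7$, and $\kappa(1/2)=14/27$.
\end{lemma}

\begin{proof}
Expanding both sides verifies the identity
\[
4(1-p)-(2+\theta+\theta^2)(1-p\theta)=(1-\theta)\bigl[2+\theta-p(4+2\theta+\theta^2)\bigr].
\]
The right side vanishes at $\theta=1$. The bracket is decreasing in $p$, and for $p=3/7$ it equals $(1-\theta)(2+3\theta)/7\ge0$. This proves the first statement. For $p=1/2$ the right side is $-\theta^2(1-\theta)/2$, whose minimum on $[0,1]$ is $-2/27$. Hence $\kappa(1/2)=1/2+1/54=14/27$.
\end{proof}

For $p\le3/7$, the bound of Theorem~\ref{thm:defect} is therefore attained by the identity matrix at $t=\lambda k$. We now return to a fixed number of reads.

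\begin{corollary}\label{cor:lower}
Fix $0<p<1$. Every rank-$k$ matrix $G\in\F_q^{k\times n}$ satisfies
\[
Q_p(G)\ge\frac{\lambda}{\lambda+\kappa(p)}\,k-O(k^{2/3}),
\]
where the implied constant depends only on $p$.
\end{corollary}

\begin{proof}
Let $m=Q_p(G)$. We may assume that $m\le k$ and that $k$ is large. Put $t=m+k^{2/3}\le2k$. By Chebyshev's inequality, a $\mathrm{Poisson}(t)$ variable is smaller than $m$ with probability at most $2k^{-1/3}$. A Poisson sample of mean $t$ thus recovers each strand with probability at least $p'=p(1-2k^{-1/3})$. By~\eqref{eq:count} and Theorem~\ref{thm:defect},
\[
k\le t\Bigl(1+\frac{\kappa(p')}{\lambda(p')}\Bigr).
\]
The statement follows because $\kappa$ and $\lambda$ are Lipschitz near $p$.
\end{proof}

\section{Breaking the Symmetry Between Information Strands}\label{sec:break}

\subsection{Recycling redundant reads}
The slack in~\eqref{eq:count} is the expected number of reads that do not raise the rank. Following Example~\ref{ex}, we use these reads to carry extra information symbols, which we call \textbf{key symbols}. Adding a dense combination of a few symbols to every encoded symbol is reminiscent of permanent inactivation in Raptor codes~\cite{raptor}, where the aim is full recovery. Here the key symbols form a positive fraction of the data.

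We state the next lemma for a general random set of columns, since we use it again in Section~\ref{sec:array}.

\begin{lemma}\label{lem:key}
Let $G_0\in\F_q^{k_0\times n_0}$ have rank $k_0$, and let $S_0$ be any random subset of $[n_0]$. Suppose that $\nu=\E[\,|S_0|-\dim V(S_0)\,]$ is positive, and fix $0<\varepsilon<\nu$. For a large integer $K$, put
\[
B=\Bigl\lceil\frac{K}{k_0+\nu-\varepsilon}\Bigr\rceil,\qquad w=K-Bk_0,
\]
and let $H$ be the block diagonal matrix with $B$ copies of $G_0$. Let $S$ consist of independent copies of $S_0$, one in each block. Then there is $M\in\F_q^{w\times Bn_0}$ such that
\[
G=\begin{pmatrix}H\\ M\end{pmatrix}
\]
has rank $K$ and, with probability $1-o(1)$ as $K\to\infty$, the columns of $G$ indexed by $S$ span $W\times\F_q^w$. Here $W$ is the span of the columns of $H$ indexed by $S$.
\end{lemma}

\begin{proof}
We have $w\le B(\nu-\varepsilon)$ and $w/B\to\nu-\varepsilon>0$. Let $Z$ be the space of vectors $z$ supported on $S$ with $Hz=0$. Its dimension is a sum of $B$ independent, identically distributed variables of mean $\nu$. By the law of large numbers, $\dim Z\ge w+\varepsilon B/2$ with probability $1-o(1)$.

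Fix such an $S$ and choose $M$ uniformly at random. A given nonzero linear form on $\F_q^w$ vanishes on $MZ$ with probability $q^{-\dim Z}$. Hence $MZ\ne\F_q^w$ with probability at most $q^{w-\dim Z}\le q^{-\varepsilon B/2}$. By averaging, there is a fixed $M$ for which $MZ=\F_q^w$ with probability $1-o(1)$ over $S$.

On this event, the span of the sampled columns of $G$ contains $\{0\}\times\F_q^w$ and projects onto $W$, so it equals $W\times\F_q^w$. In particular, the column space of $G$ contains $\{0\}\times\F_q^w$. Since $H$ has rank $Bk_0$, the matrix $G$ has rank $K$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $G_0\in\F_q^{k_0\times n_0}$ have rank $k_0\ge1$. Suppose that a Poisson sample of mean $t_0$ recovers each of its strands with probability greater than $p$. Then
\[
\limsup_{k\to\infty}\frac{Q_{p,q}(k)}{k}\le\frac{t_0}{t_0+D(G_0,t_0)}.
\]
\end{theorem}

\begin{proof}
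Repeat every column of $G_0$ exactly $L\ge2$ times. This does not change the law of the sampled span. Let $S_0$ be a Poisson sample of mean $t_0$ from the repeated matrix, and define $\nu$ as in Lemma~\ref{lem:key}. Then $\nu>0$ and
\begin{equation}\label{eq:nu}
k_0+\nu=Ln_0\bigl(1-e^{-t_0/(Ln_0)}\bigr)+D(G_0,t_0)\ \longrightarrow\ t_0+D(G_0,t_0)\qquad(L\to\infty).
\end{equation}

Apply Lemma~\ref{lem:key} to the repeated matrix with $K=k$. A Poisson sample of mean $t=Bt_0$ from the resulting matrix $G$ consists of $B$ independent copies of $S_0$. With probability $1-o(1)$, it recovers all key strands, together with every strand that would have been recovered within its own copy of $G_0$.

A $\mathrm{Poisson}(t)$ variable exceeds $m=\lceil t+t^{2/3}\rceil$ with probability $o(1)$. Hence, for large $k$, each strand is recovered from $m$ reads with probability at least $p$. This gives
\[
\limsup_{k\to\infty}\frac{Q_{p,q}(k)}{k}\le\frac{t_0}{k_0+\nu-\varepsilon}.
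\]
Let $\varepsilon\to0$ and then $L\to\infty$.
\end{proof}

For fixed $L$ and $\varepsilon$, the rate of these codes tends to $(k_0+\nu-\varepsilon)/(Ln_0)>0$. Example~\ref{ex} is the case $G_0=(1)$ and $L=2$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the $1\times1$ matrix $G_0=(1)$ and any $t_0>\lambda$. Its strand is recovered with probability $1-e^{-t_0}>p$, and $D(G_0,t_0)=e^{-t_0}$. Letting $t_0\downarrow\lambda$ in Theorem~\ref{thm:upper} gives the upper bound $c(p)$. The lower bound is Corollary~\ref{cor:lower}. By Lemma~\ref{lem:kappa}, the two bounds agree for $p\le3/7$.
\end{proof}

\begin{remark}\label{rem:large}
Some restriction on $p$ is necessary in the first part of Theorem~\ref{thm:main}. Let the columns of $G_0$ be the vectors $e_a-e_b$ for $1\le a<b\le k_0$, together with $\lceil\sqrt{k_0}\rceil$ copies of each $e_a$. Take $t_0=\lambda k_0/(2p)$ and let $k_0\to\infty$. The sampled differences form a random graph. By~\cite{er}, it has a giant component with $(p+o(1))k_0$ vertices, and it has $(1-p)k_0-(1-p)^2t_0+o(k_0)$ components.

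The sample also contains $\Theta(\sqrt{k_0})$ unit vectors. The recovered strands are those whose component contains one of them, and the codimension of the span is the number of remaining components. The recovery probability therefore tends to $p$, and
\[
\frac{D(G_0,t_0)}{t_0}\longrightarrow\frac{2p(1-p)}{\lambda}-(1-p)^2 .
\]
This exceeds $(1-p)/\lambda$ exactly when $e^\lambda>2+\lambda$. Using this matrix with a slightly larger value of $p$ in Theorem~\ref{thm:upper}, we obtain $\limsup_k Q_{p,q}(k)/k<c(p)$ for $0.683\le p<1$.
\end{remark}

\subsection{Symmetric ensembles}
Fix a field, a distribution on its nonzero elements, and a finitely supported distribution on the positive integers with generating polynomial $P$. In the corresponding \textbf{symmetric ensemble}, each read has a weight drawn according to $P$, a uniformly random support of that size, and independent nonzero entries. Over $\F_2$, this describes sampling from a fully symmetric matrix~\cite{fountain}.

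The next statement extends the case $p\le1/2$ of~\cite{sanghavi} from peeling to optimal decoding. It is a short consequence of results in~\cite{pi4}. Since $c(p)<\lambda$, it shows that none of these ensembles is optimal for Problem~\ref{prob} when $p\le1/2$.

\begin{proposition}\label{prop:sym}
Let $0<p\le1/2$ and $0<\sigma<\lambda(p)$. In any fixed symmetric ensemble and for all large $k$, a given strand is recovered from $\lfloor\sigma k\rfloor$ reads with probability less than $p$.
\end{proposition}

\begin{proof}
If $P(z)=z$, the probability tends to $1-e^{-\sigma}<p$. Otherwise, let $\zeta$ be the largest maximizer on $[0,1]$ of
\[
\Phi(z)=e^{-\sigma P'(z)}-\sigma\bigl(1-P(z)-(1-z)P'(z)\bigr).
\]
By~\cite[Lemmas 6 and 8]{pi4}, we have $\zeta<1$ and $\sigma P'(\zeta)=\lambda(\zeta)$, and the upper limit of the recovery probability is at most $\zeta$. It remains to show that $\zeta<p$.

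Convexity of $P$ gives $1-\zeta\ge\Phi(\zeta)\ge\Phi(0)\ge1-\sigma$. Hence $\zeta\le\sigma<\ln2<0.7$. We also have $P'(\zeta)\le\max_{d\ge1}d\zeta^{d-1}$, where $d$ ranges over the integers. If $2/3<\zeta<0.7$, this maximum is $3\zeta^2$, and so $\sigma\ge(\ln3)/1.47>\ln2$. If $1/2<\zeta\le2/3$, it is $2\zeta$, and so $\sigma\ge\lambda(\zeta)/(2\zeta)\ge\ln2$. Both cases contradict $\sigma<\ln2$. Thus $\zeta\le1/2$ and $P'(\zeta)\le1$, which gives $\lambda(\zeta)\le\sigma<\lambda(p)$.
\end{proof}

\section{Array Codes}\label{sec:array}

So far a strand has been a single field element. A physical strand is a sequence of symbols, and an encoder may treat these symbols separately. We show that this freedom helps, even though encoded strands keep the length of information strands and a request is still for a whole strand.

\begin{definition}
An \textbf{array code} with strand length $\ell$ is given by a rank-$k\ell$ matrix $G\in\F_q^{k\ell\times n\ell}$. Its rows are divided into $k$ information strands and its columns into $n$ encoded strands, each of size $\ell$. A read returns all columns of a uniformly random encoded strand. An information strand is recovered when all of its $\ell$ unit vectors lie in the span of the columns read. We define $Q_p(G)$ as in Problem~\ref{prob}.
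\end{definition}

\begin{theorem}\label{thm:array}
For every prime power $q$ and every $0<p<1$, there are $\ell$ and $\delta>0$ such that, for all large $k$, some array code over $\F_q$ with strand length $\ell$ has $Q_p(G)\le(c(p)-\delta)k$. Consequently, if $p\le3/7$ and $k$ is large, this code needs fewer reads than every generator matrix of Problem~\ref{prob}, over any finite field.
\end{theorem}

The idea is that key strands are recovered more reliably than required. We can therefore replace one symbol in some of them by a less reliable symbol, and such isolated symbols can be served more cheaply than whole strands.

\begin{proof}
Put $\gamma=(1-p)/\lambda$, so that $c(p)=1/(1+\gamma)$. In this proof, defects are expected codimensions over $\F_q$.

\smallskip
\emph{Step 1: a code for isolated symbols.} Fix $\rho$ with $e^{-\lambda/2}<\rho<1$. Choose a rational $\mu>\lambda$ so close to $\lambda$ that
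\begin{equation}\label{eq:mu}
\frac{2e^{-\mu}}{(1+\rho)\mu}>\gamma .
\end{equation}
Let $d$ be large and $\ell=\lfloor\rho d\rfloor$. Arrange $d\ell$ symbols in a $d\times\ell$ array, and form $d+\ell$ encoded strands of length $\ell$. These are the $d$ rows of the array and, for each column $v$ of the array, the vector $Rv$, where $R\in\F_q^{\ell\times d}$. Draw each encoded strand an independent $\mathrm{Poisson}(\mu/2)$ number of times.

Each row is missed with probability $e^{-\mu/2}<\rho$. For a uniformly random $R$, any $f$ given columns are linearly dependent with probability at most $q^{f-\ell}$. We can thus fix $R$ so that its columns indexed by the missed rows are independent with probability $1-o(1)$ as $d\to\infty$. On that event, a symbol is recovered whenever its row or the strand $Rv$ of its column is drawn. So each symbol is recovered with probability at least $1-e^{-\mu}-o(1)$. Fix $d$ for which this exceeds $p$.

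The mean number of draws is $t_1=(d+\ell)\mu/2$. With probability $e^{-\mu}$, a given symbol occurs in no drawn strand. Hence the defect $D_1$ is at least $d\ell e^{-\mu}$, and~\eqref{eq:mu} gives $D_1>\gamma\ell t_1$.

\smallskip
\emph{Step 2: adding uncoded strands.} Since $\lambda>p$, we can fix an integer $N$ with $N(\lambda-p)>d\ell$. Add $N$ uncoded strands of length $\ell$, each drawn a $\mathrm{Poisson}(\mu')$ number of times, where $\mu'>\lambda$ is rational. Each of them is recovered with probability greater than $p$. The combined code has $k_0=(d+N)\ell$ information symbols, mean number of draws $t_0=t_1+N\mu'$, and defect $D_0=D_1+N\ell e^{-\mu'}$. For $\mu'$ close enough to $\lambda$, we still have
\begin{equation}\label{eq:gain}
D_0>\gamma\ell t_0 .
\end{equation}

As $\mu$ and $\mu'$ are rational, these sampling rates can be realized by uniform sampling after repeating the encoded strands. Let $S_0$ be the set of columns in the strands seen in a $\mathrm{Poisson}(t_0)$ number of draws, and define $\nu$ as in Lemma~\ref{lem:key}. As the number of repetitions grows, $k_0+\nu$ tends to $\ell t_0+D_0$, just as in~\eqref{eq:nu}. The uncoded strands alone contribute
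\[
N\ell(\mu'-1+e^{-\mu'})\ge N\ell(\lambda-p)>d\ell^2
\]
to the limit of $\nu$. By this and~\eqref{eq:gain}, we can fix the repetitions and an $\varepsilon>0$ such that
\begin{equation}\label{eq:final}
\nu-\varepsilon>d\ell^2,\qquad k_0+\nu-\varepsilon>(1+\gamma)\ell t_0 .
\end{equation}

\smallskip
\emph{Step 3: forming the information strands.} Apply Lemma~\ref{lem:key} with $K=k\ell$. By~\eqref{eq:final}, there are more than $Bd\ell^2$ key symbols for large $k$. Keep the $BN$ uncoded strands as information strands. Complete each of the $Bd\ell$ array symbols to an information strand with $\ell-1$ key symbols of its own. The number of remaining key symbols is a multiple of $\ell$, and we group them into strands arbitrarily. This gives $k$ information strands in total.

After a $\mathrm{Poisson}(Bt_0)$ number of draws, the conclusion of Lemma~\ref{lem:key} holds with probability $1-o(1)$. Every information strand is therefore recovered with probability at least $p_0-o(1)$, for a constant $p_0>p$. Passing to a fixed number of reads as in Theorem~\ref{thm:upper}, we get
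\[
Q_p(G)\le(1+o(1))Bt_0=(1+o(1))\frac{\ell t_0}{k_0+\nu-\varepsilon}\,k .
\]
By~\eqref{eq:final}, the last fraction is smaller than $1/(1+\gamma)=c(p)$. The final assertion of the theorem follows from Corollary~\ref{cor:lower} and Lemma~\ref{lem:kappa}.
\end{proof}

\section{Discussion and Future Work}\label{sec:conclusion}

For success probability $p\le3/7$, we determined the asymptotically optimal read budget over all generator matrices. It does not depend on the field, it is not attained by any fixed symmetric ensemble, and it is improved by array codes. Several questions remain open.

\begin{itemize}
\item We did not determine the optimum for $p>3/7$. In particular, a gap of about $1.6\%$ remains for the median, and our lower bound is weaker than the counting bound when $p$ is close to $1$. Remark~\ref{rem:large} suggests that $c(p)$ may stay optimal up to the solution $p\approx0.682$ of $e^\lambda=2+\lambda$. If the coefficient $(2+\theta_j+\theta_j^2)/4$ in Lemma~\ref{lem:iso} could be replaced by $1/(2-\theta_j)$, the proof of Theorem~\ref{thm:defect} would settle all $p\le1/2$.
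\item The key symbols are attached through a random dense matrix and decoded by Gaussian elimination. An explicit version with linear-time decoding would be useful, as would the optimal budget at a prescribed rate.
\item The gain in Theorem~\ref{thm:array} is small, and we made no attempt to optimize it. The best budget for array codes, and for nonlinear codes, is unknown.
\item Our construction is tuned to a single budget. We do not know whether unequal treatment of the information strands can also reduce the asymptotic expectation below the value $0.7869k$ of~\cite{fountain}.
\end{itemize}

\end{document}
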